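# CylCert: Certifying Compressed Neural Fields in Time Nearly Linear in the Precision

Claude

*Autonomous unpublished manuscript*

## Abstract

Certifying a compressed implicit neural representation means bounding its largest deviation $\delta$ from the reference network. For sine networks on a $d$-dimensional box, the paired Taylor certificate of CertINR comes within $\sigma$ of $\delta$ using $O(1+(\rho/\sigma)^{d/2})$ cells, where $\rho$ is the parameter change. This count is exponential in the precision $b=\log(1/\sigma)$. We introduce CylCert, a deterministic verifier that reaches the same gap with $O((\log\log(4+\delta/\sigma))^d)$ forward passes and $O(b\log^{d+2}b)$ bit operations. As in CertINR, the architecture, domain, and parameter range are fixed. The bound is uniform over all network pairs, needs no assumption on the maximizers of the error, and is optimal in bit complexity up to logarithmic factors. The verifier eliminates input coordinates one at a time on a bounded number of charts, and evaluates each eliminant by a Newton iteration. We also show that verifiers relying only on derivative bounds need $\Omega((b/\log b)^d)$ linear measurements, so raising the degree of a Taylor or Chebyshev model with such remainder bounds cannot match this rate. For signed distance fields, the same method certifies topology preservation in nearly linear time. The results are theoretical: their constants are computable but very large.

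## 1 Introduction

An implicit neural representation (INR) stores a field as the weights of a coordinate network. Compressing the weights changes the field, and a safe decision about the compressed version requires an error bound at every coordinate. The difficulty depends on how tight this bound must be. A candidate whose true error lies $\sigma$ below the tolerance can be accepted only by a certificate that overestimates by at most $\sigma$.

CertINR (Anonymous, 2026) analyzes this question for sine networks. Its Proposition 1 gives a Taylor remainder $O(\rho\|r\|_1^2)$ on a cell with half-widths $r$, and its Theorem 2 bounds the certificate gap by twice the remainder. Its Corollary 6 concludes that $O(1+(\rho/\sigma)^{d/2})$ cells suffice for a fixed architecture. Each additional bit of precision multiplies this count by about $2^{d/2}$. The count also depends on the parameter change $\rho$, which can be much larger than the change in the field.

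We introduce **CylCert**, a verifier for which doubling the number of precision bits asymptotically only doubles the running-time bound. Newton's method behaves this way near a known nondegenerate maximum. A certificate, however, must account for all maxima, including flat ridges and nearly tied peaks. CylCert handles these cases with a cylindrical decomposition whose size is independent of $\sigma$. We make three contributions:

**Certification in nearly linear time.** We compute a certificate with gap $\sigma=2^{-b}$, together with a point that nearly attains it, from $O((\log\log(4+\delta/\sigma))^d)$ forward passes. The whole computation takes $O(b\log^{d+2}b)$ bit operations, rounding included (Section 4.3).

**Separation from derivative-based certificates.** We show that derivative bounds of all orders, combined with arbitrary adaptive linear measurements, require exponentially more queries (Section 4.4).

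**Compression and geometry.** We carry the rate over to stream selection and to certifying that a zero set keeps its topology (Section 5).

## 2 Related work

Differential verifiers bound the difference of two networks directly (Paulsen et al., 2020), and branch-and-bound handles general nonlinearities (Shi et al., 2025). CertINR gives a refinement rate for compression residuals. HiTaB uses a cubic remainder (Entesari & Fazlyab, 2026), and Xie & Alanwar (2026) use Chebyshev abstractions. At any fixed order, the resulting cell bound is a power of $1/\sigma$. Letting the degree grow with $b$ makes maximization of analytic functions polynomial in $b$; Kawamura et al. (2015) analyze the univariate case. In $d$ variables this route uses $O(b^d)$ samples and $b^{O(d)}$ bit operations, which is the best earlier guarantee we know for our problem. For polynomials of fixed degree, Renegar (1992) obtains a $\log\log(1/\sigma)$ dependence in arithmetic operations. That result does not give our rate, because the degree of an approximating polynomial grows with the precision. CylCert only forms polynomials of bounded degree.

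Our construction draws on real algebraic and analytic geometry. Projection by discriminants comes from cylindrical algebraic decomposition (Collins, 1975; McCallum, 1993), and elimination by Weierstrass preparation from Denef & van den Dries (1988). Binyamini & Novikov (2017; 2019) construct covers by Weierstrass polydiscs and cells of controlled size, and our charts are a simple version of theirs. Newton iterations for the polynomial factor of a zero cluster appear in Kirrinnis (1997) and Sakurai & Sugiura (1999). Our estimate for near-critical values follows the ideas of Yomdin (1983) and Kurdyka (1998). What is new here is an algorithm that performs the whole elimination from point evaluations, with only a constant-factor increase in working precision, uniformly through degenerate instances.

A holomorphic function that takes each value boundedly often cannot grow quickly (Hayman, 1994; Roytwarf & Yomdin, 1997). Proposition 1 applies this classical principle to network residuals. In related work, Grohs & Trödler (2026) control the difference of two tanh networks from a number of generic samples linear in the parameter count, on compact sets of regular parameters. We use many more samples, but also cover singular parameters. Both estimates determine the error only up to a constant factor, whereas Theorem 3 determines it to any precision.

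## 3 Problem setup

A sine network computes

$$h_0=x,\qquad h_\ell=\sin(A_\ell h_{\ell-1}+a_\ell),\qquad f(x)=A_{L+1}h_L+a_{L+1},$$

with frequencies absorbed into the coefficients. For a scalar reference $f$ and decoded network $\widehat f$, write

$$g=\widehat f-f,\qquad \delta=\max_{x\in\Omega}|g(x)|.$$

A *setting* consists of the two architectures, an integer bound on all coefficients, and a domain $\Omega\subset\mathbb R^d$ that is a finite union of boxes with rational corners. The architectures may differ. When they agree, $\rho$ denotes the largest coefficient change, and $\delta=O(\rho)$. Treating the boxes separately and rescaling each, we assume $\Omega=[-1,1]^d$.

Constants in statements about networks are computable from the setting. They do not depend on the coefficient values or on $\sigma$. Logarithms have base two unless written $\ln$.

We count bit operations on a multitape Turing machine that reads the coefficients from their binary expansions. A *forward pass* evaluates $g$ at one dyadic point, possibly complex, to a requested absolute accuracy. Complex inputs stay in fixed boxes

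$$Q_k(s)=\{z\in\mathbb C^k:\ |\operatorname{Re}z_i|<s,\ |\operatorname{Im}z_i|<s\text{ for all }i\}.$$

Appendix A lists the published results that we use.

## 4 Error bounds

We first control the residual on a complex neighborhood by its true error. We then sample the regions where a function is positive, and apply this sampler to the region where the residual gradient is small.

### 4.1 Remainders controlled by the true error

**Proposition 1 (True-error remainder).** *There are a finite dyadic grid $\mathcal G\subset\Omega$ and a constant $K_0\ge1$, computable from the setting, such that every residual satisfies*

$$\sup_{Q_d(6)}|g|\le K_0\max_{\mathcal G}|g|\le K_0\delta. \tag{1}$$

*Consequently, on a cell in $\Omega$ with half-widths $r$, the degree-$j$ Taylor polynomial at the center has remainder at most $K_0\delta\|r\|_\infty^{j+1}$.*

*Proof.* See Appendix B. □

At $j=1$ this replaces $\rho$ by $\delta$ in CertINR's remainder estimate. It captures any cancellation between the networks, including that produced by head repair or by permuting neurons. Subdivision with this remainder would still give a power of $\delta/\sigma$, so we use Equation (1) only to normalize $g$.

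### 4.2 Sampling the positive region

Eliminating a coordinate produces functions that are no longer networks, so we work in a larger class. A set has *format* at most $\kappa$ if it is defined by a first-order formula over $(\mathbb R,+,\cdot,<,\exp,\arctan)$ with at most $\kappa$ symbols. An arbitrary real constant counts as one symbol. The format of a function is that of its graph, with $\mathbb C$ identified with $\mathbb R^2$.

Let $\mathcal T(k,\kappa)$ consist of the holomorphic functions on $Q_k(4)$ that have format at most $\kappa$, have modulus at most one, and are real at real points. A *query of precision $N$* names a point of $\overline{Q_k(2)}$ with dyadic coordinates of $O(N)$ bits. It receives any $O(N)$-bit value within $2^{-N}$ of the function there.

**Theorem 2 (Sampling with few queries).** *Given $k$, $\kappa$, an integer $n\ge2$, and query access to $F\in\mathcal T(k,\kappa)$, a deterministic algorithm returns a set $S\subset[-2,2]^k$ of $O(1)$ dyadic points, each with $O(n)$ bits, having the following property. Every $x\in[-1,1]^k$ with $F(x)\ge2^{-n}$ is joined to a point of $S$ by a path in $[-2,2]^k$ on which $F>2^{-n-2}$.*

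*The algorithm uses $O(\log^kn)$ queries of precision $O(n)$ and $O(n\log^{k+1}n)$ other bit operations. All constants are computable from $k$ and $\kappa$.*

*Proof.* See Appendix D. □

For a small level $c>0$, a bounded number of charts cover the cube so that the zeros of $F-c$ along one chart coordinate are the roots of a polynomial of bounded degree. A Newton iteration computes its coefficients from $O(\log n)$ queries, even when its roots collide. The real roots keep their order as long as the discriminant is nonzero. It therefore suffices to sample the squared discriminant, which has one variable fewer.

The remaining difficulty is that this discriminant could vanish identically or be too small to detect. We try a bounded list of levels $c$ and show that, for each target point, one of them makes the discriminant at least $2^{-O(n)}$ in modulus there.

### 4.3 Domain certification

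We apply Theorem 2 to a normalization of $\eta^2-\sum_i(\partial_ig)^2$ on each face of $\Omega$, for small $\eta$. A maximizer inside a face lies in the positive region. The path from it to a sample stays where the gradient is small, which forces the sample to have nearly the same residual. This yields our main result.

**Theorem 3 (Certificate gap in nearly linear time).** *There is a deterministic algorithm that, given a setting, a network pair in it, and $\sigma=2^{-b}$ with integer $b\ge2$, returns a dyadic number $U$ and a point $\widehat x\in\Omega$ with*

$$U-\sigma\le|g(\widehat x)|\le\delta\le U.$$

*It accesses the networks through*

$$N=O\Big(\big(\log\log(4+\delta/\sigma)\big)^d\Big)$$

*forward passes at $O(b)$ bits. Its total cost, including these passes, is*

$$O(Nb\log^2b)=O(b\log^{d+2}b)$$

*bit operations.*

*Proof.* See Appendix E. □

The bit complexity is optimal up to the logarithmic factor. If the networks differ by an output bias of $1/3$, any valid $U$ has at least $b-2$ binary digits. Table 1 compares the guarantees.

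Table 1: Upper bounds for certificate gap $\sigma=2^{-b}$ in a fixed setting. The two middle rows are the standard counts for those methods.

| Method | Cells or forward passes | Bit operations |
|---|---|---|
| Paired Taylor (CertINR) | $O(1+(\rho/\sigma)^{d/2})$ | $2^{O(b)}$ |
| Cubic remainder (HiTaB) | $O(\sigma^{-d/3})$ | $2^{O(b)}$ |
| Chebyshev interpolation and polynomial optimization | $O(b^d)$ | $b^{O(d)}$ |
| **CylCert** | $O(\log^db)$ | $O(b\log^{d+2}b)$ |

The slack need not be known in advance.

**Corollary 4 (Decision with unknown slack).** *Let $\varepsilon\ne\delta$ be a tolerance given by its binary expansion, and set $\ell=\max\{2,\log(1/|\varepsilon-\delta|)\}$. In $O(\ell\log^{d+2}\ell)$ bit operations, CylCert either certifies $\delta\le\varepsilon$ or returns a point at which $|g|>\varepsilon$.*

*Proof.* See Appendix E. □

### 4.4 Limits of derivative bounds

One might hope to reach the same rate by choosing better polynomial models. This is impossible if derivative bounds are the only prior information. Let $\mathcal B_\rho$ be the set of entire functions that are real on $\mathbb R^d$ and satisfy $|\partial^\alpha g|\le\rho$ there for every multi-index $\alpha$.

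**Proposition 5 (Derivative bounds need exponentially more queries).** *Suppose a deterministic verifier adaptively queries exact values of linear functionals of $g$, and returns $U\ge\max_\Omega|g|$ for every $g\in\mathcal B_\rho$. If it returns $U\le\rho/2+\sigma$ on the constant residual $g=\rho/2$, then it makes $\Omega((n/\log n)^d)$ queries on that input, as $n=\log(\rho/\sigma)\to\infty$.*

*Proof.* See Appendix F. □

The permitted queries include values and derivatives at complex points, as well as Chebyshev coefficients. Theorem 3 avoids this lower bound because a fixed architecture also limits how often the residual and its eliminants can take any value.

## 5 Compression and geometric guarantees

**Candidate selection.** Consider a finite pool of streams whose decoded networks lie in one setting. Let $R^\star(\varepsilon)$ be the smallest storage among streams with true error at most $\varepsilon$. We apply Theorem 3 to each stream and keep the smallest with $U\le\varepsilon$. Since $\delta\le U\le\delta+\sigma$, the selected storage lies between $R^\star(\varepsilon)$ and $R^\star(\varepsilon-\sigma)$. The verification cost per stream is nearly linear in $\log(1/\sigma)$.

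**Signed distance fields.** CertINR proves topology preservation by following the zeros of $F_t=f+tg$. Its band and gradient-gap conditions ensure that these zeros remain regular and avoid the boundary. We can test these two properties directly, through the margin

$$\lambda=\min\Big\{\min_{\Omega\times[0,1]}\big(F_t^2+\|\nabla F_t\|_2^2\big),\ \min_{\partial\Omega\times[0,1]}F_t^2\Big\}.$$

**Corollary 6 (Topology certificate).** *If $\lambda>0$, the zero sets of $f$ and $\widehat f$ in $\Omega$ are ambient isotopic. Positivity of $\lambda$ can then be certified in $O(\ell\log^{d+3}\ell)$ bit operations, where $\ell=\max\{2,\log(1/\lambda)\}$. The hypotheses of CertINR's Theorem 8, and those of its Corollary 9, each imply $\lambda>0$.*

*Proof.* See Appendix G. □

## 6 Discussion and conclusion

For a fixed architecture, certifying the maximum compression error to $b$ bits costs only a polylogarithmic factor more than the standard bound for one $b$-bit forward pass. The input dimension affects the constant and the power of $\log b$, but not the power of $b$. The proof uses three properties of the networks: a holomorphic extension to a fixed neighborhood, bounded format, and fast evaluation. It therefore also covers Gaussian activations, and tanh activations once $\Omega$ is split into boxes small enough to avoid the poles.

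The constants come from effective o-minimality and grow very rapidly with the network size. We have not implemented the verifier and claim no advantage at the tolerances in CertINR's experiments. Running the two verifiers in parallel retains the better guarantee on each instance. We also do not decide the equality case $\delta=\varepsilon$. Whether nearly linear dependence on the precision can be combined with polynomial dependence on the width remains open.

## Appendix overview

Table 2: Location of the proofs.

| Appendix | Contents |
|---|---|
| A | Notation, cited results, and format of a sine network |
| B | Valency and growth; Proposition 1 |
| C | Weierstrass charts and the Newton iteration |
| D | Theorem 2 |
| E | Maximization; Theorem 3 and Corollary 4 |
| F | Proposition 5 |
| G | Corollary 6 |

## A Notation and scope

Write $Q(s)=Q_1(s)$ and $\|H\|_3=\sup_{Q_k(3)}|H|$. For a polynomial, $\|P\|$ is the largest modulus of a coefficient. In statements about functions of format at most $\kappa$, a *constant* is a number computable from $\kappa$ and the dimension. We use three groups of published results.

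**(F1) Effective o-minimality.** There is a computable function $\beta$ such that every subset of $\mathbb R$ of format at most $\kappa$ is a union of at most $\beta(\kappa)$ points and intervals. Finiteness follows from Khovanskii (1991) and Wilkie (1999), and computability from Berarducci & Servi (2004). These results apply because $\exp x$, $1/(1+x^2)$, and $\arctan x$ form a Pfaffian chain on $\mathbb R$.

In particular, a countable subset of $\mathbb C$ of bounded format has at most a constant number of points, by projecting to the two axes. Also, after finitely many points are removed, a definable function of one real variable is $C^1$ and either constant or strictly monotone on each remaining interval (van den Dries, 1998).

**(F2) Arithmetic.** Multiplication and division at $N$ bits cost $O(N\log N)$ bit operations. Evaluating $\exp$, $\sin$, and $\cos$ to $N$ bits on a bounded set costs $O(N\log^2N)$ (Brent, 1976; Harvey & van der Hoeven, 2021).

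**(F3) Factorization.** For a monic complex polynomial $P$ of bounded degree with bounded dyadic coefficients, one can compute dyadic $z_i$ with $\|P-\prod_i(y-z_i)\|\le2^{-N}$ in $O(N\log^2N)$ bit operations (Pan, 2002, together with (F2)).

**Networks.** On $Q_d(8)$, induction over the layers gives a computable integer $q\ge1$ bounding all preactivations. Every real $u$ with $|u|\le q$ equals $2q\arctan t$ for a unique $t$, and

$$\exp(iu)=\Big(\frac{1+it}{1-it}\Big)^q.$$

Together with the real exponential, this defines the complex sine on the required range. The coefficients enter as real constants, so $g$ has bounded format on $Q_d(8)$.

Each layer is Lipschitz on its range, in both its input and its coefficients, with a computable constant. A forward pass to accuracy $2^{-N}$ therefore needs $N+O(1)$ working bits and $O(N\log^2N)$ bit operations.

## B Valency and growth

**Lemma 7 (Valency on lines).** *There is a constant $p\ge1$ with the following property. Let $H$ be holomorphic on $Q_k(4)$ with format at most $\kappa$, and let $a,v\in\mathbb C^k$. On its domain, the function $y\mapsto H(a+yv)$ has at most $p$ critical values. It is either constant or takes each value at most $p$ times, counted with multiplicity.*

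*Proof.* The domain is convex, hence connected. The set of critical values is countable, and so is every fiber if the function is nonconstant. These sets have bounded format, since derivatives are first-order definable. Thus (F1) bounds their cardinalities by a constant $p$. If a value were taken more than $p$ times with multiplicity, a nearby value would have more than $p$ distinct preimages. □

The next lemma is a form of the classical length–area estimate for multivalent functions.

**Lemma 8 (Growth from separated samples).** *Let $\phi$ be holomorphic on $Q(4)$, and suppose it is constant or takes each value at most $p$ times. Let $0<h\le1/2$. Let $y_0,\dots,y_p\in\overline{Q(3)}$ have pairwise distances at least $h$ in the maximum norm of $\mathbb R^2$. Then*

$$\|\phi\|_3\le K\max_j|\phi(y_j)|,\qquad K=2\exp(144\pi p/h).$$

*Proof.* Assume $\phi$ is nonconstant. It cannot vanish at all $p+1$ points, so we scale it to have $\max_j|\phi(y_j)|=1/2$. Suppose $|\phi(z)|>T>1$ at some $z\in Q(3)$.

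By the minimum modulus principle, each component of $\{|\phi|<1\}$ that is relatively compact in $Q(4)$ contains a zero. There are at most $p$ such components. Hence either two of the $y_j$ share a component, or one lies in a component that leaves $\overline{Q(7/2)}$. In both cases there is a path $\Gamma_0$ in $\{|\phi|<1\}$ whose endpoints are at least $h$ apart in the maximum norm.

By the maximum principle, the component of $\{|\phi|>T\}$ containing $z$ also leaves $\overline{Q(7/2)}$. It contains a path $\Gamma_1$ whose endpoints are at least $h$ apart.

Let $u$ be $\ln|\phi|/\ln T$ truncated to $[0,1]$. It is locally Lipschitz, equals zero on $\Gamma_0$, and equals one on $\Gamma_1$. The change of variables $\zeta=\phi(y)$ gives

$$\mathcal E:=\int_{Q(4)}\|\nabla u\|_2^2\le\frac{p}{\ln^2T}\int_{1<|\zeta|<T}|\zeta|^{-2}=\frac{2\pi p}{\ln T}.$$

Consider horizontal and vertical segments crossing the whole square; each has length eight. Each path $\Gamma_i$ has a projection of length at least $h$ onto one axis. By Fubini's theorem, it meets a segment on which $\int\|\nabla u\|_2^2\le\mathcal E/h$. If these two segments are perpendicular, they intersect. Otherwise, some perpendicular segment with integral at most $\mathcal E/8$ meets both.

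By Cauchy–Schwarz, $u$ varies by at most $\sqrt{8\mathcal E/h}$ on each of these at most three segments. Thus $1\le3\sqrt{8\mathcal E/h}$, so $\mathcal E\ge h/72$ and $\ln T\le144\pi p/h$. Undoing the scaling proves the claim. □

From now on, $h$ is a fixed power of two with $8(p+1)h\le1$. Let $X$ be a product of $k$ subsets of $[-3,3]$, each consisting of $p+1$ points with spacing $h$. Applying Lemma 8 in one coordinate at a time gives, for $H$ as in Lemma 7,

$$\|H\|_3\le K^k\max_X|H|. \tag{2}$$

Subtracting a constant from $H$ does not change its valency, so Equation (2) also holds for $H-c$.

*Proof of Proposition 1.* Apply Equation (2) to $H(z)=g(2z)$ with $X=\{0,h,\dots,ph\}^d$. This gives Equation (1) with $\mathcal G=2X$ and any integer $K_0\ge K^d$.

For a cell with center $x_0$ and a displacement $y$ within it, $t\mapsto g(x_0+ty)$ is bounded by $K_0\delta$ on $|t|<5/\|r\|_\infty$. Its $i$th Taylor coefficient is therefore at most $K_0\delta(\|r\|_\infty/5)^i$. Summing over $i>j$ and using $\|r\|_\infty\le1$ proves the remainder bound. □

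## C Weierstrass charts

### C.1 Charts of constant size

Define the finite dyadic sets

$$V=\{1/8+jh:0\le j\le p\}^k\subset[1/8,1/4]^k,\qquad \mathcal R=\{1+8jh:0\le j\le p\}.$$

Every $R\in\mathcal R$ satisfies $R+4h\le2$. Fix a positive dyadic constant $c_0\le K^{-k-1}/2$ and put $\tau_0=c_0/k$.

**Lemma 9 (Uniform charts).** *Let $F\in\mathcal T(k,\kappa)$ with $k\ge1$, let $c\in[0,1]$, and suppose $\mu=\|F-c\|_3>0$. For each $a\in[-1,1]^k$ there are $v\in V$ and $R\in\mathcal R$ such that, for all $w\in\mathbb C^{k-1}$ with $\|w\|_\infty<\tau_0$, the function $\phi_w(y)=F(a+(w,0)+yv)-c$ satisfies*

$$|\phi_w|\le\mu,\quad|\phi_w'|\le k\mu/4\quad(|y|\le2),\qquad\quad|\phi_w|\ge c_0\mu\quad(R\le|y|\le R+4h). \tag{3}$$

*The number $m$ of zeros of $\phi_w$ in $|y|<R$, with multiplicity, is independent of $w$ and at most $p$. The monic polynomial $W_w$ with these zeros has coefficients that are holomorphic in $w$, real for real $w$, and bounded by $3^p$.*

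*Proof.* Equation (2), applied to the grid $a+V$, gives $v\in V$ with $|\phi_0(1)|\ge K^{-k}\mu$. The function $\phi_0$ is holomorphic on $Q(4)$.

On each of the $p+1$ annuli $R\le|y|\le R+4h$, choose a point minimizing $|\phi_0|$. These points are at least $4h$ apart in Euclidean distance, so Lemma 8 applies to them. On one annulus, therefore, $|\phi_0|\ge K^{-k-1}\mu\ge2c_0\mu$.

For $|y|\le2$ and $\|w\|_\infty<\tau_0$, the point $a+(w,0)+yv$ lies in $Q_k(2)$. There Cauchy's estimate gives $|\partial_iF|\le\mu$. Hence $|\phi_w'|\le k\mu/4$ and $|\phi_w-\phi_0|\le k\mu\tau_0=c_0\mu$, which proves Equation (3).

The $j$th power sum of the zeros is

$$\frac1{2\pi i}\oint_{|y|=R}y^j\,\frac{\phi_w'(y)}{\phi_w(y)}\,dy,$$

which is holomorphic in $w$. The case $j=0$ shows that $m$ is constant, and Lemma 7 gives $m\le p$. Newton's identities make the coefficients holomorphic. For real $w$ the zeros are invariant under conjugation. They have modulus less than two, which gives the coefficient bound. □

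All estimates in Equation (3) are relative to $\mu$. The chart size thus stays constant even when $F-c$ is extremely small.

### C.2 Computing the Weierstrass polynomial

We use a derivative-free version of Newton's iteration for a polynomial factor. Its convergence does not depend on the separation of the zeros.

**Lemma 10 (Factor refinement).** *There is a constant $e_0>0$, a power of two, with the following property. Let $\phi=\phi_w$ and $W=W_w$ be as in Lemma 9, with $m\ge1$. Suppose we are given an integer $N\ge2$ with $2^{-N}\le\mu$, and a monic polynomial $P_0$ of degree $m$ with $O(1)$-bit dyadic coefficients and $\|P_0-W\|\le e_0$. Then $W$ can be computed within $2^{-N}$ using $O(\log N)$ evaluations of $\phi$ in $|y|\le2$ at precision $O(N)$, and $O(N\log^2N)$ other bit operations. The value of $\mu$ is not needed.*

*Proof.* Write $\phi=Wu$. On $|y|=R+4h$ we have $(4h)^m\le|W|\le4^m$. The function $u$ has no zeros in the closed disc, so the maximum principle for $u$ and $1/u$ gives

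$$c_04^{-m}\mu\le|u|\le(4h)^{-m}\mu\qquad(|y|\le R+4h). \tag{4}$$

**Nodes.** Suppose the current monic iterate satisfies $\|P-W\|\le e=2^{-\nu}\le e_0$. Factor $P$ to accuracy $e$ by (F3). Move the resulting points by $O(e)$ to distinct points $z_1,\dots,z_m$ of the lattice $2e(\mathbb Z+i\mathbb Z)$. The $2m$ points $z_j$ and $z_j+e$ are then pairwise at least $e$ apart.

Put $\widetilde P=\prod_j(y-z_j)$ and $E=W-\widetilde P$. Then $\deg E<m$ and $\|E\|=O(e)$. Since $|W|\ge h^m$ on $|y|=R+h$, Rouché's theorem gives $|z_j|<R+h$ when $e_0$ is small. We also take $e_0\le h/2$.

**Division.** A function $\psi$ holomorphic on a disc containing the nodes has a unique decomposition $\psi=\widetilde P\operatorname{Quo}\psi+\operatorname{Rem}\psi$, with holomorphic quotient and polynomial remainder of degree less than $m$. The parts are

$$\operatorname{Quo}\psi(y)=\frac1{2\pi i}\oint\frac{\psi(\zeta)\,d\zeta}{\widetilde P(\zeta)(\zeta-y)},\qquad \operatorname{Rem}\psi(y)=\frac1{2\pi i}\oint\frac{\psi(\zeta)}{\widetilde P(\zeta)}\,\frac{\widetilde P(\zeta)-\widetilde P(y)}{\zeta-y}\,d\zeta.$$

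On the circles of radius $R+2h$ and $R+4h$ we have $|\widetilde P|\ge h^m$. Consequently,

$$\sup_{|y|\le R+3h}|\operatorname{Quo}\psi|=O\Big(\sup_{|y|=R+4h}|\psi|\Big),\qquad\|\operatorname{Rem}\psi\|=O\Big(\sup_{|y|=R+2h}|\psi|\Big). \tag{5}$$

**Update.** Let $q=\operatorname{Quo}\phi=u+\operatorname{Quo}(Eu)$. Equations (4) and (5), with Cauchy's estimate for $u'$, give $q(y+e)=u(y)+O(e\mu)$ on $|y|\le R+2h$. For small $e_0$, it follows that on this disc

$$\frac{u(y)}{q(y+e)}=1+\omega(y),\qquad|\omega|=O(e),$$

with $\omega$ holomorphic. Define

$$P^+=\widetilde P+\operatorname{Rem}\frac{\phi(y)}{q(y+e)}.$$

The fraction equals $(\widetilde P+E)(1+\omega)$, whose remainder is $E+\operatorname{Rem}(E\omega)$. Hence

$$\|P^+-W\|=\|\operatorname{Rem}(E\omega)\|=O(e^2).$$

**Precision and cost.** The polynomial $P^+-\widetilde P$ is the Lagrange interpolant of the values $\phi(z_j)/q(z_j+e)$. The denominator $q(z_j+e)$ is the divided difference $\phi[z_1,\dots,z_m,z_j+e]$. One step therefore uses $2m$ values of $\phi$.

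Request these values within $\xi=2^{-N}e^{2m+2}\le\mu e^{2m+2}$. Each divided difference then has error $O(\xi e^{-m})$. Its modulus is at least a positive constant times $\mu$, so each ratio has error $O(\xi e^{-m}/\mu)$. Interpolation amplifies this by $O(e^{-m})$, leaving error $O(e^2)$. While $\nu<N$, arithmetic with $O(N)$ bits keeps rounding within the same order. Finally, round $P^+$ to $O(\nu)$ bits.

For small enough $e_0$, the new error is at most $2^{-\lceil3\nu/2\rceil}$. We replace $\nu$ by $\lceil3\nu/2\rceil$ and stop when $\nu\ge N$, after $O(\log N)$ steps. A step costs $O(\nu\log^2\nu+N\log N)$ bit operations, and these costs sum to $O(N\log^2N)$. There are at most $p$ possible degrees, so one $e_0$ serves them all. □

## D Proof of Theorem 2

*Proof.* We induct on $k$. For $k=0$, return the single point of the domain without making a query. Now let $k\ge1$.

**Constants and levels.** By the coefficient bound in Lemma 9 and the Schwarz lemma,

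$$\|W_w-W_0\|\le2\cdot3^p\|w\|_\infty/\tau_0.$$

Choose a constant $\tau$, a power of two, with $12\tau\le\tau_0$ and small enough that

$$\|W_{\tau w}-W_0\|\le e_0/2\qquad(w\in Q_{k-1}(4)). \tag{6}$$

Let $\mathcal A=(\tau/8)\mathbb Z^k\cap[-1,1]^k$. For each $m\le p$, fix a finite dyadic $e_0/2$-net of the monic degree-$m$ polynomials of norm at most $3^p$. Let $J$ be a power of two larger than $p|V|$, and define the levels

$$c^{(j)}=2^{-n-2}(1+j/J),\qquad0\le j<J.$$

They lie in $[2^{-n-2},2^{-n-1})$. Put

$$\gamma=\min\{2^{-n-3}/J,\ c_02^{-n-1}\},$$

and choose an integer $n'=O(n)$ with $2^{-n'}\le(\gamma/4k)^{2p^2}$. In particular, $n'\ge n$ and $2^{-n'}\le c_0/k$.

**The algorithm.** A *configuration* $(c,a,v,R,m,P_0)$ consists of a level, a center in $\mathcal A$, a direction in $V$, a radius in $\mathcal R$, a degree $m\le p$, and a polynomial in the corresponding net. There are $O(1)$ configurations. For each, set

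$$\chi(w,y)=a+(\tau w,0)+yv.$$

If Lemma 9 holds with these data, let $y_1(w),\dots,y_m(w)$ be the roots of $W_{\tau w}$ and define

$$D(w)=\prod_{i<j}\Big(\frac{y_i(w)-y_j(w)}4\Big)^4. \tag{7}$$

The empty product is one. By symmetry, $D(w)$ is a fixed polynomial in the coefficients of $W_{\tau w}$.

Each configuration gives one run. Whenever the run needs $W_{\tau w}$, it executes the iteration of Lemma 10 on $y\mapsto F(\chi(w,y))-c$, starting from $P_0$. For $m=0$ it uses $W_{\tau w}=1$. The run has three steps:

1. Call the algorithm in dimension $k-1$ on $D$ with parameter $n'$, obtaining a set $S'$.
2. For each $s'\in S'$, compute $W_{\tau s'}$ and then an approximate factorization $\prod_j(y-z_j)$, both to accuracy $2^{-N_0}$, where $N_0=p(n'+3)+1$.
3. Output $\chi(s',y)$ for every midpoint $y$ of two members of $\{-R,R,\operatorname{Re}z_1,\dots,\operatorname{Re}z_m\}$.

We do not test whether a configuration is valid. We abandon a run if it attempts an undefined operation or illegal query, or exceeds the computable bounds on time, queries, precision, or output size established below for valid runs. The set $S$ consists of all outputs that lie in $[-2,2]^k$. Additional points do not affect the claimed property, so it suffices to find one successful run for each target.

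**A valid configuration for a target.** Fix $x\in[-1,1]^k$ with $F(x)\ge2^{-n}$. By Lemma 7, the functions $y\mapsto F(x+yv)$, for $v\in V$, have at most $p|V|$ critical values in total. The $J$ open discs of radius $\gamma$ about the levels are disjoint. Some level $c$ is therefore at distance at least $\gamma$ from all these critical values. This choice works for every direction in $V$, which matters because the direction chosen next depends on $c$.

We have $F(x)-c\ge2^{-n-1}$, so $2^{-n-1}\le\mu=\|F-c\|_3\le2$. Choose $a\in\mathcal A$ with $\|x-a\|_\infty\le\tau/16$. Take $v,R,m$ from Lemma 9, and take $P_0$ within $e_0/2$ of $W_0$. By Equation (6), Lemma 10 applies for every $w\in Q_{k-1}(4)$ and every $N\ge n+1$.

Write $x=\chi(w_x,y_x)$. Since $1/8\le v_i\le1/4$,

$$|y_x|=|x_k-a_k|/v_k\le\tau/2<R,\qquad\|w_x\|_\infty\le1/16+1/8<1.$$

**The discriminant belongs to the class.** By Lemma 9, $D$ is holomorphic on $Q_{k-1}(4)$. The roots have modulus less than two, so $|D|\le1$. At real $w$, it is a positive multiple of the square of the discriminant of a real polynomial, so $D(w)\ge0$.

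Points $y_1,\dots,y_m$ in $|y|<R$ list the zeros of $\phi_{\tau w}$ with multiplicity exactly when

$$\exists\Lambda>0\ \ \forall|y|\le R:\qquad\Lambda^{-1}\Big|\prod_j(y-y_j)\Big|\le|\phi_{\tau w}(y)|\le\Lambda\Big|\prod_j(y-y_j)\Big|.$$

This condition and Equation (7) define the graph of $D$. As $m\le p$, we obtain $D\in\mathcal T(k-1,\kappa')$ for a constant $\kappa'$, which is the format bound used in Step 1.

**The discriminant is large enough at the target.** The function $\phi=\phi_{\tau w_x}$ parametrizes $F-c$ on the line through $x$ in direction $v$. It has no critical value of modulus below $\gamma$, and Equation (3) gives $|\phi|\ge\gamma$ on $|y|=R$. Thus

$$\phi:\{|y|<R:\ |\phi(y)|<\gamma\}\longrightarrow\{|\zeta|<\gamma\}$$

is a proper local homeomorphism. Each component of its domain covers the disc and so maps onto it bijectively.

The zeros are therefore simple and lie in different components. The segment between any two contains a point where $|\phi|\ge\gamma$. Since $|\phi'|\le k$, they are at least $\gamma/k$ apart. Hence

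$$D(w_x)\ge(\gamma/4k)^{2m(m-1)}\ge2^{-n'}.$$

**Lifting the path.** By induction there is a path $w(t)$ in $[-2,2]^{k-1}$, for $0\le t\le1$, from $w_x$ to some $s'\in S'$, on which $D>2^{-n'-2}$. Each factor in Equation (7) has modulus at most one. The roots along this path are therefore pairwise more than $2^{-n'}$ apart.

The roots can be labeled continuously, and conjugation acts on the labels by a constant permutation. So the real roots form continuous functions

$$-R=\xi_0<\xi_1(t)<\dots<\xi_l(t)<\xi_{l+1}=R.$$

By Equation (3), each real root is at least $4c_0/k$ from $\pm R$. Consecutive members of this list thus differ by more than $2^{-n'}$.

Because $F(x)>c$, there is an index $j$ with $\xi_j(0)<y_x<\xi_{j+1}(0)$. The strip

$$\Sigma=\{(t,y):\ 0\le t\le1,\ \xi_j(t)<y<\xi_{j+1}(t)\}$$

is path connected. On it, the real function $F(\chi(w(t),y))-c$ has no zero, so it is positive throughout. The image of the strip lies in $[-2,2]^k$, since $1+2\tau+1/2\le2$.

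It remains to show that Step 3 outputs a point of this image. At any root $y$ of $W_{\tau s'}$, the two approximations in Step 2 give

$$\prod_i|y-z_i|\le2^{m+1-N_0}\le2^{-m(n'+2)}.$$

Some $z_i$ is then within $2^{-n'-2}$ of $y$. One of the midpoints in Step 3 is consequently within $2^{-n'-2}$ of the midpoint of $\xi_j(1)$ and $\xi_{j+1}(1)$, and so lies strictly between them. The corresponding output is joined to $x$ by a path on which $F>c\ge2^{-n-2}$.

**Cost.** The function $D$ is a fixed polynomial in bounded coefficients. A query to $D$ of precision $O(n')$ is therefore answered by one application of Lemma 10 with $n+1\le N=O(n)$. All resulting queries to $F$ have $O(n)$ bits and lie in $\overline{Q_k(2)}$. Step 2 adds $O(1)$ applications, and Step 3 produces $O(1)$ points with $O(n)$ bits.

Let $T_k$ bound the number of queries and $B_k$ the other bit operations. Summing over the configurations,

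$$T_k(n)=O\big((T_{k-1}(n')+1)\log n\big),$$
$$B_k(n)=O\big(B_{k-1}(n')+(T_{k-1}(n')+1)\,n\log^2n\big).$$

Since $n'=O(n)$, induction gives $T_k=O(\log^kn)$ and $B_k=O(n\log^{k+1}n)$. □

## E From sampling to certification

### E.1 Near-critical values

Theorem 2 does not bound the length of its paths. We instead bound the set of values attained where the gradient is small.

**Lemma 11 (Near-critical values).** *There is a constant $C_1\ge1$ such that, for $G\in\mathcal T(k,\kappa)$ and $\eta>0$, the image under $G$ of*

$$Z=\{x\in[-2,2]^k:\|\nabla G(x)\|_2\le\eta\}$$

*has measure at most $C_1\eta$. In particular, $G$ varies by at most $C_1\eta$ along any path in $Z$.*

*Proof.* For $t\in G(Z)$, let $\alpha(t)$ be the lexicographically smallest point of the compact set $Z\cap G^{-1}(t)$. The map $\alpha$ has bounded format. By (F1), apart from finitely many points, $G(Z)$ splits into finitely many open intervals on which each $\alpha_i$ is $C^1$ and either constant or strictly monotone. Differentiating $G(\alpha(t))=t$ gives

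$$1\le\eta\sum_i|\alpha_i'(t)|.$$

For all but finitely many $s$, the fiber $\alpha_i^{-1}(s)$ is finite. By (F1) it then has at most a constant number $\beta_1$ of points. Therefore

$$\int_{G(Z)}|\alpha_i'(t)|\,dt=\int_{-2}^2\#\alpha_i^{-1}(s)\,ds\le4\beta_1,$$

and $G(Z)$ has measure at most $4k\beta_1\eta$. The values along a path in $Z$ form an interval in $G(Z)$. □

### E.2 Maximization

**Lemma 12 (Fast maximization).** *Let $G$ be holomorphic on $Q_d(5)$, real at real points, of modulus at most one, and of format at most $\kappa$. For $n\ge2$, one can compute a dyadic point $x\in[-1,1]^d$ with*

$$G(x)\ge\max_{[-1,1]^d}G-2^{-n}$$

*using $O(\log^dn)$ evaluations of $G$ in $Q_d(3)$ at precision $O(n)$, and $O(n\log^{d+1}n)$ other bit operations.*

*Proof.* Take $C_1$ large enough for the restrictions of $G$ to all faces of the cube, including the cube itself. Let $\eta$ be the largest power of two with $dC_1\eta\le2^{-n-1}$. Identify each face $\Gamma$ of dimension $k\ge1$ with $[-1,1]^k$, and define

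$$F_\Gamma=\frac{\eta^2-\sum_i(\partial_iG)^2}{d+1},$$

where the sum runs over the free coordinates and the others are fixed at $\pm1$.

Cauchy's estimate gives $|\partial_iG|\le1$ on $Q_d(4)$, so $F_\Gamma\in\mathcal T(k,\kappa'')$ for a constant $\kappa''$. It also bounds the second derivatives. A forward difference with step $t$, using values accurate to $t^2$, thus approximates $\partial_iG$ within $O(t)$. Each query to $F_\Gamma$ of precision $O(n)$ therefore takes $O(1)$ evaluations of $G$ at precision $O(n)$.

Apply Theorem 2 to $F_\Gamma$ with an integer $n_1=O(n)$ such that $2^{-n_1}\le\eta^2/(d+1)$, and keep the samples that lie in $\Gamma$. Add the vertices of the cube. Let $G^\star$ be the largest value of $G$ at these $O(1)$ candidates. We claim that every $k$-dimensional face satisfies

$$\max_\Gamma G\le G^\star+kC_1\eta. \tag{8}$$

This holds for vertices. For $k\ge1$, let $x^\star$ maximize $G$ on $\Gamma$. If it lies in a proper subface, Equation (8) follows by induction. Otherwise the gradient along $\Gamma$ vanishes there, and $F_\Gamma(x^\star)\ge2^{-n_1}$. Theorem 2 joins $x^\star$ to a sample by a path on which this gradient has norm below $\eta$. By Lemma 11, $G\ge G(x^\star)-C_1\eta$ along the path.

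If the sample lies in $\Gamma$, it is a candidate and Equation (8) holds. If it does not, the path crosses a proper subface, and the induction hypothesis for that subface gives Equation (8).

Thus $G^\star$ is within $2^{-n-1}$ of the maximum. Evaluating the candidates to accuracy $2^{-n-2}$ and returning the best loses at most another $2^{-n-1}$. □

### E.3 Proofs of Theorem 3 and Corollary 4

*Proof of Theorem 3.* Evaluate $g$ within $\sigma$ on the grid $\mathcal G$ of Proposition 1, and let $g_{\max}$ be the largest absolute value obtained. Let $M$ be the smallest power of two that is at least $K_0(g_{\max}+\sigma)$. Then

$$\sup_{Q_d(6)}|g|\le M,\qquad\sigma\le M\le2K_0(\delta+2\sigma).$$

Set $n=\log(M/\sigma)+2$ and apply Lemma 12 to $g/M$ and $-g/M$. Their formats are bounded independently of $M$, which enters as a real constant. We obtain $x_+,x_-\in\Omega$ with

$$\max\{|g(x_+)|,|g(x_-)|\}\ge\delta-\sigma/4.$$

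Approximate both absolute values within $\sigma/4$. Let $u$ be the larger approximation, let $\widehat x$ be its point, and return $U=u+\sigma/2$. Then $\delta\le U$, and $|g(\widehat x)|\ge u-\sigma/4\ge U-\sigma$.

The bound on $M$ gives $n=O(\log(4+\delta/\sigma))$. The number of forward passes is therefore

$$O(\log^dn)=O\big((\log\log(4+\delta/\sigma))^d\big).$$

Since $\delta$ is bounded by a constant of the setting, $n=O(b)$. Each pass needs accuracy $M2^{-O(n)}\ge2^{-O(b)}$ and costs $O(b\log^2b)$ by Appendix A. The remaining $O(n\log^{d+1}n+b)$ operations fit within the stated total. □

*Proof of Corollary 4.* Run Theorem 3 with $b=2,4,8,\dots$. Let $\varepsilon_b$ be the truncation of $\varepsilon$, so that $\varepsilon_b\le\varepsilon\le\varepsilon_b+2^{-b}$. Accept if $U\le\varepsilon_b$, and return $\widehat x$ as a violation if $U-2^{-b}>\varepsilon_b+2^{-b}$. Both answers are sound, and one occurs once $2^{1-b}<|\varepsilon-\delta|$. The last round has $b=O(\ell)$, and the cost bounds sum geometrically. □

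## F Proof of Proposition 5

We use the standard indistinguishability argument of information-based complexity (Novak, 1988).

*Proof.* Suppose the verifier makes $N$ queries on $g_0=\rho/2$. Let $m\ge1$ be the smallest integer with $(2m+1)^d>2N$. The real trigonometric polynomials of degree at most $m$ in each variable $x_i/m$ form a space of dimension $(2m+1)^d$. The queried functionals impose at most $2N$ real linear conditions, so they all vanish on some nonzero member $\varphi$.

Scale $\varphi$ so that $\sup_{\mathbb R^d}|\varphi|=\rho/2$. Its frequencies are at most one in each coordinate, so Bernstein's inequality bounds all its derivatives by $\rho/2$. Both $g_0+\varphi$ and $g_0-\varphi$ lie in $\mathcal B_\rho$ and produce the same answers as $g_0$. Soundness gives $U\ge\rho/2+\max_\Omega|\varphi|$, and hence $\max_\Omega|\varphi|\le\sigma$.

In one variable, $\varphi(x)=z^{-m}P(z)$ with $z=\exp(ix/m)$ and $\deg P\le2m$. The points $x=l/m$, for $|l|\le m$, correspond to $2m+1$ points of the unit circle that are pairwise at least $1/(2m^2)$ apart. Lagrange interpolation bounds the global supremum by $(2m+1)(2m)^{4m}$ times the largest value at these points. Applying this in each coordinate gives

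$$\rho/2\le\big((2m+1)(2m)^{4m}\big)^d\sigma.$$

Therefore $n=O(m\log(2m))$, so $m=\Omega(n/\log n)$. For large $n$, minimality of $m$ gives $2N\ge(2m-1)^d$. □

## G Proof of Corollary 6

The isotopy is the classical flow of a regular level set, which CertINR also uses.

*Proof.* Suppose $\lambda>0$. The compact set $Z=\{(x,t)\in\Omega\times[0,1]:F_t(x)=0\}$ lies in the open set where $x\in\operatorname{int}\Omega$ and $\nabla F_t(x)\ne0$. Choose a smooth cutoff $\vartheta(x,t)$, compactly supported in that open set and equal to one near $Z$. The vector field

$$-\vartheta\,\frac{g\,\nabla F_t}{\|\nabla F_t\|_2^2},$$

extended by zero, generates an ambient isotopy supported in $\operatorname{int}\Omega$. Along a trajectory, $\frac{d}{dt}F_t(x(t))=(1-\vartheta)g$, which vanishes near $Z$. The set of times at which the trajectory lies in $Z$ is thus open and closed in $[0,1]$. The flow therefore maps the zero set of $f$ onto that of $\widehat f$.

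To certify $\lambda>0$, consider $F_t^2+\sum_i(\partial_iF_t)^2$ on $\Omega\times[0,1]$, and $F_t^2$ on the product of each facet with $[0,1]$. These are entire functions of at most $d+1$ variables. On fixed complex boxes they have bounded format and computably bounded modulus, and they can be evaluated to $b$ bits in $O(b\log^2b)$ operations.

After rescaling, Lemma 12 applied to their negatives encloses $\lambda$ in an interval of length $O(2^{-b})$ at cost $O(b\log^{d+3}b)$. We double $b$ until the lower endpoint is positive, which happens at some $b=O(\ell)$.

Finally, both cited results of CertINR assume $\delta<a$ for a band $\{x\in\Omega:|f(x)|\le a\}\subset\operatorname{int}\Omega$, and their gradient conditions give $\|\nabla f\|_2>\|\nabla g\|_2$ on this band. Every zero of $F_t$ satisfies $|f|\le\delta$, so it is interior and has $\nabla F_t\ne0$. Compactness then gives $\lambda>0$. □
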